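# A Short Convergence Proof for a Low-Rank Two-Grid Method for the Stochastic Steady-State Diffusion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two-grid error bound of Elman and Su for multigrid with low-rank truncation, applied to stochastic Galerkin discretizations of uniformly elliptic diffusion problems in two dimensions. Smoothing and coarse-grid correction do not increase the energy norm, so the truncation errors simply add. For suitably damped Jacobi smoothing the proof needs no elliptic regularity, and one smoothing step is enough. The original analysis lets the truncation of the outer residual affect only the first smoothing step. For that error recursion we recover the bound with constants no larger than the original ones. For the algorithm itself we prove the same bound, except that the constant multiplying the absolute tolerance is $O(h^{-1})$, where $h$ is the mesh size. An example shows that this factor is unavoidable. It disappears if the threshold for the outer residual is multiplied by $h$.

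## 1. Introduction

Galerkin discretization of a diffusion equation with a random coefficient produces one unknown for every pair of a spatial and a stochastic basis function. These unknowns form a matrix that is often close to one of low rank, and iterative solvers can exploit this by compressing their iterates [7]. Elman and Su [4] added such compression to the multigrid solver of Elman and Furnival [2]. Their main result, Theorem 3.2, concerns the two-grid cycle. It states that the error contracts at a mesh-independent rate until it reaches the level of the absolute truncation tolerance. The proof rests on the smoothing and approximation properties from [2]. It passes the truncation errors of the cycle through the approximation property, and then repeats the estimates to include the truncations of the outer loop. We know of no other proof. (Equation numbers from [4], and our comments on it, refer to the arXiv version.)

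In this paper we obtain the bound from one error identity and the triangle inequality. We use neither the smoothing property nor the approximation property, whose usual proof requires $H^2$ regularity. The ideas behind both steps of the argument are known. The estimate for the cycle without truncation is the classical one of Brandt [1] and Ruge and Stüben [11]; see [10] for a survey. Truncated iterations are treated as perturbed convergent iterations in [5, 6]. Closest to our argument are the energy-norm analyses of rounding errors in multigrid [8, 9] and of inexact coarsest-level solves [12], which also use the fact that the steps of a cycle do not increase the energy norm.

The identity also shows that one assertion of [4] needs a correction. The truncated outer residual is the right-hand side of the whole cycle, but [4, (3.35)–(3.36)] includes its error only in the first smoothing step. We prove the theorem, with all constants independent of $h$, for the recursion analyzed in [4] and for the algorithm with a rescaled residual threshold. For the unmodified algorithm the rate is still independent of $h$, but the attainable accuracy is not.

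Section 2 describes the problem and the algorithm, and section 3 contains the whole convergence proof. Section 4 gives the example showing that the correction is necessary, and section 5 summarizes the results.

## 2. Model problem

Let $D\subset\mathbb R^2$ be a bounded polygon, let $f\in L^2(D)$, and let $\xi=(\xi_1,\dots,\xi_m)$ be a random vector. We consider

$$
-\nabla\cdot(c(x,\xi)\nabla u(x,\xi))=f(x)\ \text{ in } D,\qquad u=0\ \text{ on }\partial D. \tag{2.1}
$$

The coefficient, for example a truncated Karhunen–Loève expansion, satisfies $0<c_{\min}\le c\le c_{\max}$.

### 2.1. Stochastic finite element method

Take a shape-regular, quasi-uniform quadrilateral mesh and split each cell into four, giving a fine mesh of size $h\le1$. We use the $N_x$ bilinear nodal basis functions in space and $N_\xi$ orthonormal polynomials in $\xi$. The Galerkin system is

$$
A\mathbf u=\mathbf f,\qquad c_{\min}\,I\otimes L\le A\le c_{\max}\,I\otimes L, \tag{2.2}
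$$

where $L$ is the stiffness matrix of the Laplacian and the inequalities are between quadratic forms. Vectors are identified with $N_x\times N_\xi$ matrices, so that $\|\cdot\|_2$ for a vector is the Frobenius norm of its matrix. We write $\|\mathbf y\|_A^2=\mathbf y^TA\mathbf y$. A *constant* is a positive number independent of $h$, $N_\xi$, $f$, the tolerances, and the number of smoothing steps.

The diagonal entries of $L$ lie between two constants, $\|L\|_2=O(1)$, and $\|L^{-1}\|_2=O(h^{-2})$; see [3, Chapter 1]. Put

$$
a=\|A\|_2^{1/2},\qquad b=h\|A^{-1}\|_2^{1/2}.
$$

By (2.2), the numbers $a$, $1/a$ and $b$ are bounded by constants. By their definition,

$$
\|\mathbf y\|_A\le a\|\mathbf y\|_2,\qquad \|A\mathbf y\|_2\le a\|\mathbf y\|_A,\qquad \|A^{-1}\mathbf y\|_A\le \frac bh\|\mathbf y\|_2. \tag{2.3}
$$

### 2.2. Multigrid

Only the spatial mesh is coarsened. The prolongation is $\mathscr P=I\otimes P$, where $P$ is bilinear interpolation, and the coarse matrix is $\bar A=\mathscr P^TA\mathscr P$. For a smoother with splitting matrix $Q$, define

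$$
S=I-Q^{-1}A,\qquad B=\mathscr P\bar A^{-1}\mathscr P^T,\qquad \Pi=I-BA.
$$

As in [4], we assume throughout that $Q$ is symmetric, that $\|Q^{-1}\|_2$ is bounded by a constant, and that $S$ has spectral radius $\rho<1$. In the $A$-inner product, $S$ is self-adjoint, and $BA$ and $\Pi$ are the orthogonal projections onto the range of $\mathscr P$ and its complement. Hence

$$
\|S\|_A=\rho<1,\qquad \|\Pi\|_A\le1,\qquad \|BA\|_A\le1. \tag{2.4}
$$

We call the smoother *uniformly damped* if

$$
A\le\theta Q\ \text{ for a constant }\theta<2,\qquad \|Q\|_2\ \text{ is bounded by a constant}. \tag{2.5}
$$

The Jacobi smoother $Q=\omega^{-1}\operatorname{diag}(A)$ of [4] has all these properties for any constant $\omega$ with $\omega\lambda_{\max}(\operatorname{diag}(A)^{-1}A)\le\theta$.

### 2.3. Low-rank multigrid

The method analyzed in [4, section 3.3] has two grids, an exact coarse solve, and $\nu\ge1$ pre-smoothing steps.

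> **Algorithm 2.1: Two-grid method with low-rank truncation.**
> Set $\mathbf u^{(0)}=\mathbf 0$ and $\mathbf r^{(0)}=\mathbf f$. For $i=0,1,\dots$, while $\|\mathbf r^{(i)}\|_2>tol\,\|\mathbf f\|_2$:
>
> 1. $\mathbf z_0=\mathbf 0$, and $\mathbf z_s=\mathcal T_{\rm rel_1}\big(\mathbf z_{s-1}+Q^{-1}(\mathbf r^{(i)}-A\mathbf z_{s-1})\big)$ for $s=1,\dots,\nu$;
> 2. $\mathbf z=\mathbf z_\nu+B\,\mathcal T_{\rm rel_2}(\mathbf r^{(i)}-A\mathbf z_\nu)$;
> 3. $\mathbf u^{(i+1)}=\mathcal T_{\rm abs}(\mathbf u^{(i)}+\mathbf z)$;
> 4. $\mathbf r^{(i+1)}=\mathcal T_{\rm abs}(\mathbf f-A\mathbf u^{(i+1)})$.

Each operator $\mathcal T$ truncates a singular value decomposition. Let $\delta_s$, $\tau$ and $\gamma$ be the changes that truncation makes in lines 1, 2 and 3. The relative truncations choose the least rank for which

$$
\|\delta_s\|_2\le\epsilon_{\rm rel}\|\mathbf r^{(i)}\|_2,\qquad \|\tau\|_2\le\epsilon_{\rm rel}h\|\mathbf r^{(i)}\|_2. \tag{2.6}
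$$

The operator $\mathcal T_{\rm abs}$ removes the singular values below $\epsilon_{\rm abs}$, of which there are at most $N_\xi$. With $\mathbf e^{(i)}=\mathbf u-\mathbf u^{(i)}$, this gives

$$
\mathbf r^{(i)}=A\mathbf e^{(i)}+\beta,\qquad \|\beta\|_2,\ \|\gamma\|_2\le\sqrt{N_\xi}\,\epsilon_{\rm abs}. \tag{2.7}
$$

The convergence proof uses nothing about the truncations except (2.6) and (2.7).

## 3. Convergence analysis

Without truncation, a cycle multiplies the error by $\Pi S^\nu$. We first bound $q=\|\Pi S^\nu\|_A$ by the argument of [1, 11].

**Lemma 3.1.** *If the smoother is uniformly damped, there is a constant $q_0<1$ such that $q\le q_0$ for every $\nu\ge1$.*

*Proof.* Let $w$ be a fine-grid function with nodal vector $\mathbf w$, and let $\bar{\mathbf w}$ hold its values at the coarse nodes. Map a coarse cell to the unit square and consider two quadratic forms in its nine nodal values: the sum of squares of $\mathbf w-P\bar{\mathbf w}$ at these nodes, and $\int|\nabla w|^2$. The second vanishes only on constant functions, where the first also vanishes. So the first is at most a fixed multiple of the second. In two dimensions, mapping back changes the integral by a bounded factor. Summing over the cells and over the $N_\xi$ columns of a vector $\mathbf y$, and using (2.2), we get a constant $C_0$ with

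$$
\|\mathbf y-\mathscr P\bar{\mathbf y}\|_2\le C_0\|\mathbf y\|_A .
$$

Now let $\mathbf y$ be in the range of $\Pi$. It is $A$-orthogonal to $\mathscr P\bar{\mathbf y}$, so

$$
\|\mathbf y\|_A^2=(A\mathbf y)^T(\mathbf y-\mathscr P\bar{\mathbf y})\le C_0\|A\mathbf y\|_2\|\mathbf y\|_A .
$$

With $\mathbf d=Q^{-1}A\mathbf y$, this inequality and (2.5) give

$$
\|S\mathbf y\|_A^2=\|\mathbf y\|_A^2-\mathbf d^T(2Q-A)\mathbf d
\le\|\mathbf y\|_A^2-\frac{2-\theta}{\|Q\|_2}\|A\mathbf y\|_2^2
\le\Big(1-\frac{2-\theta}{C_0^2\|Q\|_2}\Big)\|\mathbf y\|_A^2 .
$$

Thus $\|S\Pi\|_A\le q_0$ for a constant $q_0<1$. By (2.4) and by taking adjoints, $q\le\|\Pi S\|_A=\|S\Pi\|_A\le q_0$. ∎

We now include all the truncations at once. Put $\mathbf e_s=\mathbf e^{(i)}-\mathbf z_s$, so that $\mathbf r^{(i)}-A\mathbf z_s=A\mathbf e_s+\beta$. Lines 1–3 of Algorithm 2.1 become

$$
\mathbf e_s=S\mathbf e_{s-1}-Q^{-1}\beta-\delta_s,\qquad \mathbf e^{(i+1)}=\Pi\mathbf e_\nu-B\beta-B\tau-\gamma .
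$$

Therefore

$$
\mathbf e^{(i+1)}=\Pi S^\nu\mathbf e^{(i)}-\sum_{s=1}^\nu\Pi S^{\nu-s}\delta_s-B\tau-\gamma-M\beta, \tag{3.1}
$$

where, since $Q^{-1}=(I-S)A^{-1}$ and $B=(I-\Pi)A^{-1}$,

$$
M=B+\sum_{s=1}^\nu\Pi S^{\nu-s}Q^{-1}=(I-\Pi S^\nu)A^{-1}. \tag{3.2}
$$

The recursion analyzed in [4, (3.26), (3.36), (3.40)] is, up to the sign of $\delta_s$, the identity (3.1) with $M$ replaced by its single term $M_0=\Pi S^{\nu-1}Q^{-1}$. The next estimate applies to both.

Take $A$-norms in (3.1), writing $B\tau=(BA)A^{-1}\tau$. By (2.3), (2.4) and (2.6),

$$
\|\mathbf e^{(i+1)}\|_A\le q\|\mathbf e^{(i)}\|_A+\epsilon_{\rm rel}\kappa\|\mathbf r^{(i)}\|_2+a\|\gamma\|_2+\|M\beta\|_A,\qquad \kappa=a\sum_{j=0}^{\nu-1}\rho^j+b. \tag{3.3}
$$

Again by (2.3) and (2.4),

$$
\|\mathbf r^{(i)}\|_2\le a\|\mathbf e^{(i)}\|_A+\|\beta\|_2,\qquad
\|M_0\beta\|_A\le a\rho^{\nu-1}\|Q^{-1}\|_2\|\beta\|_2,\qquad
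\|M\beta\|_A\le\frac{2b}h\|\beta\|_2. \tag{3.4}
$$

These estimates give the main result.

**Theorem 3.2.** *Under the assumptions of section 2, let $\mathbf e^{(i)}$ and $\mu$ be one of the following:*

- *(a) the errors as modeled in [4], that is, any sequence satisfying (2.6), (2.7) and (3.1) with $M_0$ in place of $M$, and $\mu=a\rho^{\nu-1}\|Q^{-1}\|_2$;*
- *(b) the errors of Algorithm 2.1, and $\mu=2b/h$;*
- *(c) the errors of Algorithm 2.1 with threshold $h\epsilon_{\rm abs}$ in line 4, and $\mu=2b$.*

*Then*

$$
\|\mathbf e^{(i+1)}\|_A\le C_1(\nu)\|\mathbf e^{(i)}\|_A+C_2(\nu)\sqrt{N_\xi}\,\epsilon_{\rm abs}, \tag{3.5}
$$

*where*

$$
C_1(\nu)=q+\epsilon_{\rm rel}\kappa a,\qquad C_2(\nu)=a+\epsilon_{\rm rel}\kappa+\mu. \tag{3.6}
$$

*Suppose further that $q\le q_0$ for a constant $q_0<1$, which holds for every $\nu\ge1$ if the smoother is uniformly damped, and that*

$$
\epsilon_{\rm rel}\le\frac{1-q_0}{2a(\nu a+b)}. \tag{3.7}
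$$

*Then $C_1(\nu)\le(1+q_0)/2<1$ and*

$$
\|\mathbf e^{(i)}\|_A\le C_1^i(\nu)\|\mathbf e^{(0)}\|_A+\frac{1-C_1^i(\nu)}{1-C_1(\nu)}\,C_2(\nu)\sqrt{N_\xi}\,\epsilon_{\rm abs}. \tag{3.8}
$$

*Moreover, $C_2(\nu)$ is bounded by a constant in cases (a) and (c), and by a constant times $h^{-1}$ in case (b).*

*Proof.* Insert (3.4) and (2.7) into (3.3). In case (c), use $\|\beta\|_2\le h\sqrt{N_\xi}\,\epsilon_{\rm abs}$ and $h\le1$. This gives (3.5). Since $\kappa\le\nu a+b$, condition (3.7) implies $\epsilon_{\rm rel}\kappa a\le(1-q_0)/2$, and the bounds on $C_1$ and $C_2$ follow. Iterating (3.5) gives (3.8). ∎

Since $a$ and $b$ are bounded, (3.7) can be met with $\epsilon_{\rm rel}$ independent of $h$. In cases (a) and (c), the error therefore falls at a mesh-independent rate to $O(\sqrt{N_\xi}\,\epsilon_{\rm abs})$.

*Remark 3.3.* Case (a) contains the estimate derived in [4], including its explicit constants, and (2.5) is not needed for this. That paper starts from the two properties

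$$
\|AS^\nu\mathbf y\|_2\le\eta(\nu)\|\mathbf y\|_A,\qquad \|\Pi\mathbf y\|_A\le C\|A\mathbf y\|_2,
$$

with $\eta(\nu)\to0$. They imply $q\le C\eta(\nu)$, so $q\le1/2$ for large $\nu$. The second property, applied to a nonzero vector in the range of $\Pi$, also gives $Ca\ge1$. The constants [4, (3.33), (3.41)] are those of (3.6) with $q$, $\kappa$ and $\mu$ replaced by

$$
C\eta(\nu),\qquad Ca^2\sum_{j=0}^{\nu-1}\rho^j+Ch+b,\qquad Ca\,\mu .
$$

Each of these is at least as large as the quantity it replaces.

*Remark 3.4.* With $\nu$ truncated post-smoothing steps, the first three terms on the right of (3.1) are multiplied by $S^\nu$. In addition, $\nu$ terms of the form $S^j\delta$ with $0\le j<\nu$ appear, and $M$ becomes $(I-S^\nu\Pi S^\nu)A^{-1}$. Cases (b) and (c) therefore hold with $\kappa$ doubled and the bound (3.7) halved. The extension to more than two grids, which [4] mentions without proof after its theorem, is not treated here.

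## 4. An example

We show that the factor $h^{-1}$ in case (b) cannot be removed. The reason is that line 4 can discard a smooth residual component of size about $\epsilon_{\rm abs}$, while the corresponding error has energy norm of order $\epsilon_{\rm abs}/h$. This section is not needed for Theorem 3.2.

**Proposition 4.1.** *Let $D=(-1,1)^2$ carry a uniform square mesh with $1/h$ an integer. Let $Q=\operatorname{diag}(A)$, let $\nu$ be odd, let $0<\epsilon_{\rm rel}\le1/4$, and let $tol=0$. For every sufficiently small $h$, there are a problem with $N_\xi=2$ and $3/4\le c\le5/4$, and a threshold $\epsilon_{\rm abs}>0$, for which Algorithm 2.1 stops after exactly two iterations with*

$$
\|\mathbf e^{(2)}\|_A\ge\frac{\epsilon_{\rm abs}}{3h},\qquad \|\mathbf e^{(1)}\|_A\le\|\mathbf e^{(2)}\|_A+2\epsilon_{\rm abs}. \tag{4.1}
$$

*Consequently, if (3.5) holds at $i=1$ with any numbers $C_1\in[0,1)$ and $C_2$, then $\sqrt2\,C_2\ge(1-C_1)/(3h)-2$.*

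*Proof.* The matrix $L$ has diagonal entries $8/3$ and eigenvalues

$$
\tfrac83-\tfrac23(x_j+x_k)-\tfrac43x_jx_k\in(0,4),\qquad x_j=\cos(j\pi h/2),\quad 1\le j,k<2/h .
$$

Let $v$ and $w$ be orthonormal eigenvectors for $j=k=1/h$ and $j=k=1$. Then $Lv=\frac83v$ and $Lw=\lambda w$, with $\lambda\le\pi^2h^2/2<5h^2$. Put $\zeta=1-\frac38\lambda$, and fix $h$ so small that $3/4\le\zeta^\nu<1$. All limits below are for $t\to0^+$ with $h$, $\nu$ and $\epsilon_{\rm rel}$ fixed.

Take $\epsilon_{\rm abs}=t$ and $c=1+\sigma\xi$, where $\sigma=(2t)^{1/\nu}$ and $\xi$ is uniform on $[-\sqrt3,\sqrt3]$. With the stochastic basis $1,\xi$, we have $Q=\frac83I$, and $A$ acts on $N_x\times2$ matrices by

$$
\mathcal A(U)=LU(I+\sigma J),\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

For small $t$ we have $3/4\le c\le5/4$, and (2.5) holds with $\theta=15/8$. Since the mass matrix is invertible, we can choose $f$ so that the right-hand side, written by columns, is $F=[v+tw,\ 0]$.

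*First iteration.* For $g\in\mathbb R^2$, an exact smoothing step maps the residual $vg^T$ to $-\sigma vg^TJ$, and the residual $wg^T$ to $wg^T(\zeta I-\frac38\lambda\sigma J)$. The exact smoothing iterates therefore satisfy

$$
Z_s=\tfrac38(v+t\alpha_sw)g_s^T+o(t),\qquad \alpha_s=\sum_{j=0}^{s-1}\zeta^j,\qquad g_s=\sum_{j=0}^{s-1}(-\sigma J)^j\binom10\to\binom10 . \tag{4.2}
$$

Because $\nu$ is odd and $\sigma^\nu=2t$,

$$
F-\mathcal A(Z_\nu)=t\,[\zeta^\nu w,\ -2v]+o(t). \tag{4.3}
$$

A matrix of the form (4.2) has singular values $\frac38+o(1)$ and $o(t)$. The tolerance in line 1 is at most $\frac14+o(1)$, so truncation changes such a matrix by $o(t)$. By induction on $s$, the computed iterates also satisfy (4.2) and (4.3).

For small $t$, the residual (4.3) is below the tolerance $\epsilon_{\rm rel}h\|F\|_F$ and is truncated to zero in line 2. Hence $U^{(1)}=Z_\nu+o(t)$, and its residual is again of the form (4.3). The singular values of this residual are $2t+o(t)$ and $\zeta^\nu t+o(t)$, which lie on opposite sides of $\epsilon_{\rm abs}$. Thus

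$$
R^{(1)}=[0,\ -2tv]+o(t)\ne0 .
$$

*Second iteration.* The first smoothing step gives $[0,\ -\frac34tv]+o(t)$, with residual $o(t)$. The tolerance in line 1 is at most $\frac12t+o(t)$, so the leading singular value is kept. The truncations in line 1, the remaining smoothing steps and the coarse-grid correction therefore contribute only $o(t)$.

Adding this correction to $U^{(1)}$ gives a matrix of the form (4.2), with $g_\nu$ changed by $O(t)$. Line 3 alters it by $o(t)$, so

$$
U^{(2)}-U^{(1)}=[0,\ -\tfrac34tv]+o(t),\qquad F-\mathcal A(U^{(2)})=[t\zeta^\nu w,\ 0]+o(t).
$$

Since $\zeta^\nu<1$, we get $R^{(2)}=0$, and the algorithm stops. As $A\to I\otimes L$,

$$
\frac{\|\mathbf e^{(2)}\|_A}{t}\to\frac{\zeta^\nu}{\sqrt\lambda}>\frac{3}{4\sqrt5\,h}>\frac1{3h},\qquad
\frac{\|\mathbf e^{(1)}-\mathbf e^{(2)}\|_A}{t}\to\sqrt{3/2}<2 .
$$

This proves (4.1) for small $t$. Finally, (3.5) and (4.1) give $(1-C_1)\|\mathbf e^{(2)}\|_A\le(2+\sqrt2\,C_2)t$, and the last claim follows. ∎

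## 5. Conclusions

The two-grid error bound for low-rank multigrid follows from the identity (3.1), because no step of the cycle amplifies an earlier truncation error in the energy norm. With a uniformly damped smoother and a small enough relative tolerance, the rate is independent of the mesh for any fixed number of smoothing steps, and no elliptic regularity is needed. The limiting error is $O(\sqrt{N_\xi}\,\epsilon_{\rm abs})$ for the recursion studied in [4]. For the algorithm itself it can be larger by a factor of order $h^{-1}$, and truncating the outer residual at $h\epsilon_{\rm abs}$ removes that factor.
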